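# The exact worst-case probability of overfitting by an information criterion under heavy-tailed errors

Claude

*Autonomous unpublished manuscript*

## Summary

Zhang and Shen (2010) bounded from below the probability that an information criterion prefers the smallest true model to all larger ones. Their bound holds for every design, but it requires normal errors. We extend it to every error distribution with finite variance, recovering their formula in the normal case. For a broad class of distributions with tails heavier than normal, we then find the best possible bound. With $p$ redundant predictors and penalization coefficient $\lambda$, the largest probability of overfitting over all designs is $(1+o(1))[1-\{1-P(\epsilon^2>\lambda\sigma^2)\}^p]$ as $\lambda\to\infty$, uniformly in $p$. This leads to a criterion, RIC$_q$, whose worst-case error rate can be prescribed. When $p$ exceeds every power of the sample size, we also find the smallest sufficient coefficient, including its constant.

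**Keywords:** Model selection; information criterion; heavy tails; arbitrary design; RIC

## 1 Introduction

Prices, insurance claims and many other measurements contain far more extreme values than the normal law allows. When the candidate predictors are numerous, some combination of them may fit these extremes and enter the model for no other reason. This article asks how often that can happen, and what penalty prevents it.

Suppose that the smallest true model $M_0$ is sought among the subsets of $p_n$ predictors, using $n$ observations $\mathbf Y$. An information criterion selects the model $\widehat M$ that minimizes

$$\|\mathbf Y-\widehat\mu(M)\|^2+\lambda|M|\sigma^2, \tag{1}$$

where $\widehat\mu(M)$ is the least squares fit and $\sigma^2$ is the error variance. Familiar choices are $\lambda=2$ (AIC, Akaike, 1973), $\lambda=\log n$ (BIC, Schwarz, 1978) and $\lambda=2\log p_n$ (RIC, Foster and George, 1994). Put $p=p_n-|M_0|$. For normal errors and $\lambda>1$, Zhang and Shen (2010, Theorem 1) showed that $M_0$ beats every larger true model with probability at least

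$$2-\left(1+\lambda^{1/2}e^{-(\lambda-1)/2}\right)^p. \tag{2}$$

From this they derived RIC$_c$, which takes $\lambda=2\log p_n+2\log\log p_n$. Two issues remain.

1. *The bound rests on the chi-square distribution and says nothing about heavier tails.*
2. *It adds probabilities over all models, so it does not identify the actual worst case or the smallest safe $\lambda$.*

The first issue has received some attention. Kim et al. (2012) proved consistency of (1) under moment assumptions and eigenvalue conditions on the design, and showed that the admissible number of predictors depends on the error tail. Szulc (2014) treated modifications of BIC under sub-Gaussian errors. Zhang et al. (2026) allowed strongly correlated designs and sub-Weibull errors of order $\gamma$, using the penalty $|M|\log n+C(|M|\log p_n)^{2/\gamma}$ with a sufficiently large constant $C$. For heavy tails these results give sufficient rates of growth. To our knowledge, neither the worst-case probability nor the best constant has been found.

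We address both issues. Theorem 1 is a finite-sample bound for any error law, with (2) as its normal case. Theorem 2, the main result, gives the asymptotically exact worst case under heavy tails: searching $2^p$ models built from arbitrarily correlated predictors is no more dangerous than performing $p$ independent tests. Theorem 3 treats $p\gg n$.

Section 2 states the results and the resulting criterion. Section 3 gives examples, Section 4 concludes, and Section 5 contains the proofs.

## 2 Consistent model selection by RIC$_q$

Let $\mathbf Y=\mu+\boldsymbol\epsilon$, where $\epsilon_1,\dots,\epsilon_n$ are independent copies of a variable $\epsilon$ with mean zero and variance $\sigma^2$. We rescale so that $\sigma=1$ and write

$$G(x)=P(|\epsilon|>x),\qquad I(x)=-\log G(x).$$

The design $\mathbf X$ is any nonrandom $n\times p_n$ matrix, and $p\ge1$. Let $P(M)$ be the projection onto the span of the columns in $M$, and let $Q(M)$ be the complementary projection. We assume $Q(M_0)\mu=0$.

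**Definition 1.** *The critical coefficient and the worst-case overfitting probability are*

$$\Lambda=\max_{M\supsetneq M_0}\frac{\|Q(M_0)\mathbf Y\|^2-\|Q(M)\mathbf Y\|^2}{|M|-|M_0|},\qquad \Psi(n,p,\lambda)=\sup_{\mathbf X}P(\Lambda\ge\lambda).$$

Thus $M_0$ strictly beats all models containing it exactly when $\Lambda<\lambda$. Zhang and Shen state (2) for a conditional probability of selecting $M_0$. Their proof bounds $P(\Lambda<\lambda)$, and we work with this form. Models that omit part of $M_0$ are handled in Corollary 2.2.

### 2.1 Motivation

Under heavy tails a sum of squares has no exponential moments. We therefore allow the error to be replaced by an approximation $z$, such as a clipped version, and pay for the difference through its variance.

**Theorem 1.** *Let $z$ be a function of $\epsilon$ with $Ez=0$, and let $v=E(\epsilon-z)^2$. For $s>0$ define*

$$w_s(\theta)=E\,e^{s(2\theta z-\theta^2)},\qquad A(s)=\sup_{0<h\le1}\Big(\frac{s}{\pi h}\Big)^{1/2}\int_{\mathbb R}w_s(\theta)^{1/h}\,d\theta .$$

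*For every design and every $0<b<\sqrt\lambda$,*

$$P(\Lambda<\lambda)\ge2-\left(1+A(s)e^{-sb^2}\right)^p-\frac{\min(n,p)\,v}{(\sqrt\lambda-b)^2}. \tag{3}$$

*If $z=\epsilon$, one may take $b=\sqrt\lambda$ and omit the last term.*

For normal errors and $z=\epsilon$ we have $A(s)=(1-2s)^{-1/2}$. The choice $s=(1-1/\lambda)/2$ then turns (3) into (2).

To obtain the exact worst case, we make two assumptions about the tail.

1. $G(x)>0$ for all $x$, and $I(x)/x^\gamma$ is nonincreasing on $[x_0,\infty)$ for some $x_0>0$ and $\gamma\in(0,2)$.
2. There are $\xi\in[0,1/2)$ and a positive function $a$ such that, for each $y\ge0$,
$$G(x+ya(x))/G(x)\to(1+\xi y)^{-1/\xi}\quad\text{as }x\to\infty .$$
The limit is read as $e^{-y}$ when $\xi=0$.

Assumption 1 makes the tail heavier than normal. Assumption 2 is the usual domain of attraction condition of extreme value theory. After standardization, both hold for the Laplace, logistic, gamma and lognormal laws, for Weibull laws with shape below two, and for Student and Pareto laws with index above two. Symmetry is not required.

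**Theorem 2.** *Under Assumptions 1 and 2, for each $\delta>0$ there is $\lambda_0$, depending only on $\delta$ and the error law, such that*

$$P(\Lambda<\lambda)\ge1-(1+\delta)\left[1-\{1-G(\sqrt\lambda)\}^p\right] \tag{4}$$

*for all $\lambda\ge\lambda_0$, all $n$ and $p$, and every design. If $n\ge p_n$ and the columns of $\mathbf X$ are distinct coordinate vectors, then $P(\Lambda>\lambda)=1-\{1-G(\sqrt\lambda)\}^p$ for every $\lambda>0$.*

The expression in (4) is the one in the inequality of Šidák (1967) for $p$ normal statistics. Here it governs all subsets at once. The proof also gives the reason: up to an event of negligible probability, overfitting requires one observation whose squared error times its leverage is about $\lambda$ or more. This is a version, uniform over the model space, of the single large jump principle for sums (Nagaev, 1979).

**Corollary 2.1.** *Under Assumptions 1 and 2, $\Psi(n,p,\lambda)\to0$ if $pG(\sqrt\lambda)\to0$. When $n\ge p_n$, this condition is also necessary.*

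**Corollary 2.2.** *Let Assumptions 1 and 2 hold, and let (1) be minimized over any collection of models that includes $M_0$. Suppose that $\|Q(M)\mu\|^2\ge4\lambda(|M|+|M_0|)$ for every $M\not\supset M_0$ in the collection. Then, uniformly as $\lambda\to\infty$,*

$$P(\widehat M=M_0)\ge\{1-G(\sqrt\lambda)\}^p-o(1).$$

### 2.2 RIC$_q$

Theorem 2 suggests taking the coefficient from a quantile of the errors. For $\alpha>0$, let RIC$_q$ be criterion (1) with $\lambda$ chosen so that

$$G(\sqrt\lambda)=\alpha/p. \tag{5}$$

As $p\to\infty$, its overfitting probability is at most $1-e^{-\alpha}+o(1)$ on every design. This value is attained when $n\ge p_n$.

The guarantee remains valid for $p\gg n$. It is then conservative, because a sample of size $n$ rarely contains an error as large as the quantile in (5). The danger comes instead from a predictor that matches several large errors. Let $T_k$ be the sum of the $k$ largest of $\epsilon_1^2,\dots,\epsilon_n^2$.

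**Theorem 3.** *Let Assumptions 1 and 2 hold, let $|M_0|$ be fixed, and let $k=k_n$ be positive integers with $k/n\to0$. Fix $\delta>0$.*

*(i) If $\log p\le(1+o(1))\,k\log(n/k)$, then $\sup_{\mathbf X}P\{\Lambda>(1+\delta)T_k\}\to0$.*

*(ii) If $kp^{1/k}/n\to\infty$, there are designs for which $P\{\Lambda\ge(1-\delta)T_k\}\to1$.*

For fixed $k$, both parts apply when $p=n^{k+o(1)}$ and $p/n^k\to\infty$. For larger $p$ they give a nonrandom threshold.

**Corollary 2.3.** *Let Assumptions 1 and 2 hold, with $|M_0|$ fixed, $\log p/\log n\to\infty$ and $\log p/n\to0$. Choose $b_n\to\infty$ with $nG(b_n)I(b_n)=\log p$, and put*

$$\lambda^*=n\,E\left[\epsilon^2;\,|\epsilon|>b_n\right]. \tag{6}$$

*For each $\delta\in(0,1)$, $\Psi(n,p,(1+\delta)\lambda^*)\to0$ and $\Psi(n,p,(1-\delta)\lambda^*)\to1$.*

Evaluated at the normal law, (6) is asymptotic to $2\log p$. It is therefore the heavy-tailed counterpart of RIC.

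## 3 Examples

Table 1 evaluates (5) and (6). In the last column $\ell=\log(n/\log p)$, and we use $I(b_n)\sim\ell$.

**Table 1.** Penalization coefficients, up to a factor $1+o(1)$.

| $G(x)$ | RIC$_q$ | $\lambda^*$ |
|---|---|---|
| $e^{-\sqrt2x}$ (Laplace) | $\frac12\log^2(p/\alpha)$ | $\frac12\ell\log p$ |
| $e^{-(x/\tau)^\gamma}$, $0<\gamma<2$ | $\tau^2\log^{2/\gamma}(p/\alpha)$ | $\tau^2\ell^{2/\gamma-1}\log p$ |
| $\sim(\tau/x)^{1/\xi}$, $0<\xi<\frac12$ | $\tau^2(p/\alpha)^{2\xi}$ | $\dfrac{\tau^2n^{2\xi}}{1-2\xi}\left(\dfrac{\log p}{\ell}\right)^{1-2\xi}$ |

Theorem 2 resolves more than the leading constant. For Laplace errors, $n\ge p_n$, fixed $x$ and $\lambda=\frac12(\log p+x)^2$, it gives

$$\inf_{\mathbf X}P(\Lambda<\lambda)\to\exp(-e^{-x}).$$

For the same errors, the sufficient penalty of Zhang et al. (2026) contains the term $C|M|^2\log^2p_n$.

Under Assumption 1, any $\lambda=O(\log p)$ has $pG(\sqrt\lambda)\to\infty$. Hence RIC and RIC$_c$ overfit with probability tending to one on the coordinate design of Theorem 2.

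## 4 Summary

The bound of Zhang and Shen extends to all errors with finite variance. For regular heavy tails, its best possible asymptotic form is (4), and an orthogonal design is asymptotically least favourable. In very high dimension the smallest sufficient coefficient is (6).

There are three limitations. For normal errors, which Assumption 1 excludes, we recover (2) without sharpening it. For $p=n^\kappa$ with noninteger $\kappa>1$, Theorem 3 only places the worst case between $T_{\lfloor\kappa\rfloor}$ and $T_{\lceil\kappa\rceil}$. Finally, (5) and (6) require the error tail to be known.

## 5 Technical proofs

Write $\Pi_V$ for the projection onto a subspace $V$, and $e_l$ for the $l$th coordinate vector. For a set $S$ of redundant predictors, let $V_S$ be the range of $\Pi_S=P(M_0\cup S)-P(M_0)$. Write $V_*$ and $\Pi_*$ when $S$ contains all of them. Then

$$V_S\subset V_*,\quad \dim V_S\le|S|,\quad \dim V_*\le\min(n,p),\quad \Lambda=\max_{S\ne\emptyset}\frac{\|\Pi_S\boldsymbol\epsilon\|^2}{|S|}.$$

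We say that a nonempty $S$ *overfits* if $\|\Pi_S\boldsymbol\epsilon\|^2\ge\lambda|S|$. The vector $\mathbf z$ is obtained by applying the function $z$ to each $\epsilon_l$.

### 5.1 Appendix A: Proof of Theorem 1

We linearize the quadratic form by a Gaussian integral, as in Hsu et al. (2012). We then use the inequality of Brascamp and Lieb (1976) in the form that Ball (1989) applied to sections of the cube. It states that if unit vectors $u_l$ in a Euclidean space $V$ and weights $h_l>0$ make $\sum h_lu_lu_l'$ the identity on $V$, then for integrable $f_l\ge0$,

$$\int_V\prod_lf_l(\langle u_l,\theta\rangle)^{h_l}\,d\theta\le\prod_l\Big(\int_{\mathbb R}f_l\Big)^{h_l}.$$

We may assume $A(s)<\infty$. Let $\dim V=m$, $h_l=\|\Pi_Ve_l\|^2$, $u_l=\Pi_Ve_l/\sqrt{h_l}$ and $f_l(t)=w_s(\sqrt{h_l}\,t)^{1/h_l}$. Indices with $h_l=0$ can be omitted because $w_s(0)=1$. Since $\sum h_l=m$,

$$Ee^{s\|\Pi_V\mathbf z\|^2}=\Big(\frac s\pi\Big)^{m/2}\int_VEe^{s(2\langle\theta,\mathbf z\rangle-\|\theta\|^2)}d\theta=\Big(\frac s\pi\Big)^{m/2}\int_V\prod_lw_s(\theta_l)\,d\theta\le A(s)^m .$$

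Taking $h=1$ shows $A(s)\ge Ee^{sz^2}\ge1$. Therefore

$$P(\|\Pi_S\mathbf z\|^2\ge b^2|S|)\le\{A(s)e^{-sb^2}\}^{|S|}.$$

Let $m_0\ge1$. If $S$ overfits and $|S|\ge m_0$, then either $\|\Pi_S\mathbf z\|\ge b\sqrt{|S|}$ or $\|\Pi_*(\boldsymbol\epsilon-\mathbf z)\|\ge(\sqrt\lambda-b)\sqrt{m_0}$. Also $E\|\Pi_*(\boldsymbol\epsilon-\mathbf z)\|^2=v\dim V_*$. Hence

$$P(\text{some }S\text{ with }|S|\ge m_0\text{ overfits})\le\sum_{m\ge m_0}\binom pm\{A(s)e^{-sb^2}\}^m+\frac{\min(n,p)\,v}{m_0(\sqrt\lambda-b)^2}. \tag{7}$$

Taking $m_0=1$ gives (3). If $z=\epsilon$ and $b=\sqrt\lambda$, the first alternative always holds, so the last term is not needed. ∎

### 5.2 Appendix B: Proof of Theorem 2

The proof uses four lemmas. Limits are taken as $b\to\infty$, and inequalities are asserted for all large $b$. Constants $C$ and $o(\cdot)$ terms depend only on the error law and on parameters declared fixed. They never depend on $n$, $p$ or the design.

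By Assumption 1, $G$ is continuous on $[x_0,\infty)$. It is standard that Assumption 2 implies $a(b)/b\to\xi$ (de Haan and Ferreira, 2006, Section 1.2), so $a(b)\le b/2$. By monotonicity, the convergence in Assumption 2 is uniform in $y\ge0$ and can be inverted:

$$G(c)=\rho G(b),\ \rho\in(0,1)\text{ fixed}\quad\Longrightarrow\quad\frac{c-b}{a(b)}\to\frac{\rho^{-\xi}-1}{\xi}, \tag{8}$$

where the limit is $-\log\rho$ if $\xi=0$.

**Lemma 1.** *(a) $\liminf a(b)I(b)/b>0$.*

*(b) There is $r>2$ such that, for all $K\ge0$ and $L\ge1$,*

$$E(|\epsilon|-b-Ka(b))_+^2\le C(1+K)^{2-r}a(b)^2G(b),\qquad E(|\epsilon|-Lb)_+^2\le CL^{2-r}b^2G(b).$$

*(c) $G(tb)\le(t^{-2}+o(1))G(b)$, uniformly in $t\ge1$.*

**Proof.** Write $a=a(b)$.

(a) The difference $I(b+a)-I(b)$ has a positive limit. It is at most $I(b)\{(1+a/b)^\gamma-1\}\le3I(b)a/b$.

(b) Let $b_0=b$ and $G(b_j)=2^{-j}G(b)$. Applying (8) at $b_j$ gives $(b_{j+2}-b_{j+1})/(b_{j+1}-b_j)\to2^\xi$, uniformly in $j$. Fix $r>2$ with $\xi<1/r$. Then $b_j-b\le C2^{j/r}a$, so $G(b+ya)\le C(1+y)^{-r}G(b)$ for all $y\ge0$. The first expectation equals $2a^2\int_K^\infty(y-K)G(b+ya)\,dy$, which gives the first bound. The second follows with $K=L-1$.

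(c) We have $tb\ge b+ya$ for $y=2(t-1)$, and $(1+\xi y)^{-1/\xi}\le(1+y/2)^{-2}=t^{-2}$. ∎

From now on set

$$s=I(b)/b^2,$$

so that $e^{-sb^2}=G(b)$ and $s\to0$. Fix $L\ge1$ and let $b\le b'\le Lb$. Let $\tilde\epsilon$ be $\epsilon$ clipped to $[-b',b']$, and put $z=\tilde\epsilon-E\tilde\epsilon$. Since $|E\tilde\epsilon|\le E(|\epsilon|-b)_+\le1/b$,

$$|z|\le|\tilde\epsilon|+1/b,\quad z^2\le\tilde\epsilon^2+3L,\quad Ez^2\le1,\quad E(\epsilon-z)^2\le E(|\epsilon|-b')_+^2. \tag{9}$$

**Lemma 2.** *There is $\eta_0\in(0,1)$ such that the following hold uniformly in $b'$.*

*(a) $Ee^{s\min(\epsilon^2,b^2)}\le C$ and $Ee^{s\min(z^2,b^2)}\le C$.*

*(b) $E[e^{s\epsilon^2};\,t/s\le\epsilon^2\le\rho b^2]\to0$ for fixed $t>0$ and $\rho\in(0,1)$.*

*(c) If $|\theta|\le\eta_0b$ and $0<\beta\le2$, then $Ee^{\beta s(2\theta z-\theta^2)}\le e^{-\beta s\theta^2/2}$.*

*(d) If $|\theta|>\eta_0b$ and $1/2\le\beta\le1$, then $Ee^{\beta s\min(2\theta z-\theta^2,\,b^2)}\le Ce^{-(1-\beta)\eta_0^2I(b)/16}$.*

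**Proof.** (a) Assumption 1 gives $I(x)\ge(x/b)^\gamma I(b)-I(x_0)$ for $0\le x\le b$. Thus

$$Ee^{s\min(\epsilon^2,b^2)}=1+I(b)\int_0^1e^{uI(b)}G(b\sqrt u)\,du\le1+CI(b)\int_0^1e^{-I(b)(u^{\gamma/2}-u)}du .$$

This is bounded, because concavity gives $u^{\gamma/2}-u\ge(2^{1-\gamma/2}-1)\min(u,1-u)$. The claim for $z$ follows from (9).

(b) For $x_0\le x\le b$,

$$sx^2\le(x/b)^{2-\gamma}I(x). \tag{10}$$

Moreover $P\{I(|\epsilon|)>u\}\le e^{-u}$ for large $u$, so $Ee^{\beta I(|\epsilon|)}<\infty$ for every $\beta<1$. Since $t/s\to\infty$, dominated convergence applies with $\beta=\rho^{1-\gamma/2}$.

(c) Fix $\omega\in(0,1)$. Put $y_1=\epsilon1\{|\epsilon|\le\omega b\}$, $y_2=\tilde\epsilon-y_1$ and $s_1=s\omega^{\gamma-2}/2$. By (10) and dominated convergence, $Ee^{s_1y_1^2}\to1$. Once this expectation is at most 2,

$$Ee^{t(y_1-Ey_1)}\le e^{C_0t^2/s_1}\quad\text{for all }t,$$

with an absolute constant $C_0$ (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8).

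Next, $|y_2|\le Lb$ and $P(y_2\ne0)\le e^{-\omega^\gamma I(b)}$. For $|t|\le\omega^\gamma sb/(2L)$, Taylor's formula gives

$$\log Ee^{t(y_2-Ey_2)}\le t^2E\big[y_2^2e^{|ty_2|}\big]\le\frac{t^2}{s}L^2I(b)e^{-\omega^\gamma I(b)/2}=o(1)\frac{t^2}{s}.$$

By the Cauchy–Schwarz inequality, $\log Ee^{tz}\le(4C_0\omega^{2-\gamma}+o(1))t^2/s$ for $|t|\le\omega^\gamma sb/(4L)$. Choose $\omega$ so small that this is at most $t^2/(16s)$. Now take $t=2\beta s\theta$ and $\eta_0=\omega^\gamma/(16L)$.

(d) Where $|z|\le\eta_0b/4$, we have $2\theta z-\theta^2\le-\eta_0^2b^2/2$. This part contributes at most $e^{-\eta_0^2I(b)/4}$. Elsewhere $\min(z^2,b^2)\ge\eta_0^2b^2/16$. Since $2\theta z-\theta^2\le z^2$, the integrand there is at most $e^{-(1-\beta)\eta_0^2I(b)/16}e^{s\min(z^2,b^2)}$. Apply (a). ∎

**Lemma 3.** *Let $b'=b$. There is a constant $K_0$ such that $\beta=1-K_0/I(b)$ satisfies $A(\beta s)e^{-\beta sb^2}\le CG(b)$.*

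**Proof.** Here $2\theta z-\theta^2\le z^2\le b^2+3$. By Lemma 2(d), we can choose $K_0$ so that $w_{\beta s}(\theta)\le1/2$ for $|\theta|>\eta_0b$. On that range $w_{\beta s}^{1/h}\le2^{1-1/h}w_{\beta s}$. Using Lemma 2(c) on the remaining range, and then Lemma 2(a),

$$\Big(\frac{\beta s}{\pi h}\Big)^{1/2}\int w_{\beta s}^{1/h}\le\sqrt2+h^{-1/2}2^{1-1/h}Ee^{\beta sz^2}\le C\qquad(0<h\le1).$$

Finally, $e^{-\beta sb^2}=e^{K_0}G(b)$. ∎

The constant in Lemma 3 is harmless for large models. For small models we need the following finer estimate.

**Lemma 4.** *Fix $L$, an integer $m_0\ge1$ and $t>0$. Put $\eta=\eta_0^2/\{4(m_0+1)\}$ and $H(W)=\{l:\|\Pi_We_l\|^2>\eta\}$. Uniformly over subspaces $W$ with $\dim W\le m_0$ and integers $0\le k\le m_0$,*

$$P\left(\|\Pi_W\mathbf z\|^2\ge kb^2+t/s,\ \ |\epsilon_l|\le b\text{ for all }l\in H(W)\right)=o(G(b)^k).$$

**Proof.** Write $H=H(W)$, so that $|H|\le m_0/\eta$. Define

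$$\Gamma=\max\Big\{\sum_{l\notin H}(2\theta_lz_l-\theta_l^2):\ \theta\in W,\ \|\theta\|^2\le(m_0+1)b^2\Big\}.$$

This variable is nonnegative and independent of $(\epsilon_l)_{l\in H}$. We first show that

$$Ee^{2s\Gamma}\le C,\qquad E[e^{s\Gamma};\,s\Gamma\ge t']\to0\quad\text{for fixed }t'>0. \tag{11}$$

Let $W'$ be the image of $W$ when the coordinates in $H$ are set to zero, and let $d=\dim W'$. If $d=0$, then $\Gamma=0$. Otherwise put $f(\theta)=2\langle\theta,\mathbf z\rangle-\|\theta\|^2$. Then $\Gamma=f(\theta^*)$ for some $\theta^*\in W'$ with

$$\|\theta^*\|_\infty\le\{\eta(m_0+1)\}^{1/2}b=\eta_0b/2 .$$

The ball in $W'$ with centre $\theta^*$ and radius $s^{-1/2}=o(b)$ lies in the nonrandom set $D=\{\theta\in W':\|\theta\|_\infty\le\eta_0b\}$. The average of $f$ over this ball is at least $\Gamma-1/s$. Jensen's inequality and Lemma 2(c) with $\beta=2$ give

$$Ee^{2s\Gamma}\le Cs^{d/2}\int_DEe^{2sf(\theta)}d\theta\le Cs^{d/2}\int_{W'}e^{-s\|\theta\|^2}d\theta\le C .$$

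Also $E\Gamma\le E\|\Pi_{W'}\mathbf z\|^2\le m_0$, so $P(s\Gamma\ge t')\to0$. The Cauchy–Schwarz inequality completes (11).

Now suppose that the event in the lemma occurs. Put $y^2=kb^2+t/s\le(m_0+1)b^2$ and $\theta=y\Pi_W\mathbf z/\|\Pi_W\mathbf z\|$. Then $2\langle\theta,\mathbf z\rangle-\|\theta\|^2\ge y^2$. Each term with $l\in H$ is at most $\epsilon_l^2+3L$, and $1/s\to\infty$. Hence

$$R:=\sum_{l\in H}\epsilon_l^2+\Gamma\ge kb^2+\frac{t}{2s}.$$

By Lemma 2(a) and (11), $E[e^{sR};\,|\epsilon_l|\le b\text{ for all }l\in H]\le C$. Put $\rho=1-1/(2m_0+2)$ and consider two cases.

1. More than $k$ indices in $H$ have $\epsilon_l^2>\rho b^2$. Then $R\ge(k+1/2)b^2$. By Markov's inequality this case has probability at most $CG(b)^{k+1/2}$.

2. At most $k$ indices do. They contribute at most $kb^2$ to $R$. With $t'=t/\{2(1+m_0/\eta)\}$, either $s\Gamma\ge t'$ or some $l\in H$ has $t'/s\le\epsilon_l^2\le\rho b^2$. By independence, Lemma 2(a,b) and (11), the expectation of $e^{sR}$ over this case tends to zero. Since $R\ge kb^2$, its probability is $o(G(b)^k)$. ∎

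**Proof of Theorem 2.** For the coordinate design, $\Lambda$ is the maximum of $p$ squared errors. This proves the last assertion.

For the bound, put $q=G(\sqrt\lambda)$ and $\pi_0=1-(1-q)^p\ge pq/(1+pq)$. Fix $\delta\in(0,1)$. If $pq>1/\delta$, then $(1+\delta)\pi_0\ge1$ and there is nothing to prove. Assume $pq\le1/\delta$.

Choose $b$ with $G(b)=(1+\delta)q$, and put $\Delta=\sqrt\lambda-b$ and $\nu=pG(b)$. Then

$$\nu\le2/\delta,\qquad\nu\le4\pi_0/\delta .$$

By (8), $\Delta/a(b)$ has a finite positive limit. By Lemma 1(a), there is a fixed $t>0$ with $b\Delta\ge t/s$.

*Step 1: large models.* Apply (7) with $b'=b$ and with $\beta s$ in place of $s$. By Lemmas 1(b) and 3, the probability that some $S$ with $|S|\ge m_0$ overfits is at most

$$\sum_{m\ge m_0}\frac{(C\nu)^m}{m!}+\frac{C\nu}{m_0}.$$

Since $\nu\le2/\delta$, we can fix $m_0$ so that this is at most $\delta^2\nu$.

*Step 2: clipping at a higher level.* For the remaining steps take $b'=b+Ka(b)$ and $L=1+K$. By Lemma 1(b), we can fix $K$ so that

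$$P\{\|\Pi_*(\boldsymbol\epsilon-\mathbf z)\|>\Delta/2\}\le4pE(\epsilon-z)^2/\Delta^2\le\delta^2\nu .$$

Outside this event, an overfitting set of size $m$ satisfies

$$\|\Pi_S\mathbf z\|^2\ge m(b+\Delta/2)^2\ge mb^2+t/s. \tag{12}$$

Take $\eta$ from Lemma 4, and put

$$h_l=\|\Pi_*e_l\|^2,\qquad\mathcal J=\{l:h_l>\eta,\ |\epsilon_l|>b\}.$$

Note that $\sum h_l\le p$.

*Step 3: removing the large errors.* Fix $S$ with $|S|=m<m_0$. For a set $J$ of observations, define

$$U_J=\operatorname{span}\{\Pi_*e_l:l\in J\},\qquad W_J=\{x-\Pi_{U_J}x:x\in V_S\}.$$

These are orthogonal subspaces of $V_*$ whose sum contains $V_S$. Hence

$$\|\Pi_S\mathbf z\|^2\le\|\Pi_{U_J}\mathbf z\|^2+\|\Pi_{W_J}\mathbf z\|^2. \tag{13}$$

Every $x\in W_J$ has $x_l=\langle x,\Pi_*e_l\rangle=0$ for $l\in J$. So, for nonrandom $J$, the event of Lemma 4 for $W_J$ is independent of $(\epsilon_l)_{l\in J}$.

Start from $J=\emptyset$. As long as $H(W_J)$ contains an index with $|\epsilon_l|>b$, add the smallest such index to $J$. Each added index is new, and it belongs to $\mathcal J$ because $W_J\subset V_*$. After $j$ steps, $J$ is one of at most $(m_0/\eta)^j$ nonrandom sets.

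The probability of more than $m$ steps is therefore at most $CG(b)^{m+1}$. By independence and Lemma 4, the probability of stopping after $j\le m$ steps with

$$\|\Pi_{W_J}\mathbf z\|^2\ge(m-j)b^2+t/s$$

is at most $CG(b)^j\,o(G(b)^{m-j})$. Summed over all $S$, these exceptional events have probability

$$\sum_{1\le m<m_0}p^m\,o(G(b)^m)=o(\nu).$$

Outside them, (12) and (13) imply

$$\|\Pi_{U_J}\mathbf z\|^2>|J|b^2\quad\text{for some }J\subset\mathcal J\text{ with }1\le|J|<m_0. \tag{14}$$

*Step 4: reduction to one observation.* For $h_l>\eta$ let $u_l=\Pi_*e_l/\sqrt{h_l}$. Then $\langle u_l,\mathbf z\rangle=\sqrt{h_l}\,z_l+r_l$, where $r_l$ is independent of $\epsilon_l$ and $Er_l^2\le1$. Consequently

$$P(r_l^2>b\text{ for some }l\in\mathcal J)\le(p/\eta)G(b)/b=o(\nu).$$

The squared entries of $\Pi_*$ sum to at most $p$. So at most $pG(b)^{-1/2}$ pairs $l\ne l'$ have $|(\Pi_*)_{ll'}|>G(b)^{1/4}$. The probability that $\mathcal J$ contains such a pair is at most $pG(b)^{3/2}=o(\nu)$.

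Outside these two events, the Gram matrix of $(u_l)_{l\in J}$ is within $o(1)$ of the identity for every $J\subset\mathcal J$ with $|J|<m_0$. Therefore

$$\|\Pi_{U_J}\mathbf z\|^2\le(1+o(1))\sum_{l\in J}\left(\sqrt{h_l}\,|\epsilon_l|+1/b+\sqrt b\right)^2 .$$

If $(1+\delta)h_l\epsilon_l^2\le b^2$ for all $l\in\mathcal J$, this contradicts (14). So (14) forces the event

$$\mathcal E=\left\{|\epsilon_l|>b/\sqrt{g_l}\text{ for some }l\text{ with }h_l>\eta\right\},\qquad g_l=\min\{1,(1+\delta)h_l\}.$$

*Step 5: the probability of $\mathcal E$.* Put $q'=(1+\delta)^3q$. For $h_l>\eta$, Lemma 1(c) gives

$$G(b/\sqrt{g_l})\le(g_l+\delta\eta)G(b)\le h_lq'.$$

We use independence, the inequality $1-hq'\ge(1-q')^h$ for $0\le h\le1$, and the concavity of $x\mapsto1-(1-x)^p$. They give

$$P(\mathcal E)\le1-(1-q')^p\le(1+\delta)^3\pi_0 .$$

Collecting the five steps, for all large $\lambda$,

$$P(\Lambda\ge\lambda)\le(1+\delta)^3\pi_0+3\delta^2\nu\le\{(1+\delta)^3+12\delta\}\pi_0 .$$

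Since $\delta$ is arbitrary, (4) follows. ∎

**Proof of Corollary 2.1.** With $q$ and $\pi_0$ as above, $pq/(1+pq)\le\pi_0\le pq$. Also, $pq\to0$ forces $\lambda\to\infty$. Apply the two parts of Theorem 2. ∎

**Proof of Corollary 2.2.** If $M_0$ is empty, the claim is immediate from Theorem 2. Otherwise, with probability at least $P(\Lambda<\lambda)-1/\lambda$, both $\Lambda<\lambda$ and $\|P(M_0)\boldsymbol\epsilon\|^2<\lambda|M_0|$ hold.

On this event, let $M\not\supset M_0$ and $M'=M\cup M_0$. Then $\|P(M')\boldsymbol\epsilon\|^2<\lambda(|M|+|M_0|)$, and so

$$\|\{P(M')-P(M)\}\mathbf Y\|\ge\|Q(M)\mu\|-\|P(M')\boldsymbol\epsilon\|>(\lambda|M_0|)^{1/2}.$$

Thus (1) is larger at $M$ than at $M'$. It is no smaller at $M'$ than at $M_0$, because $\Lambda<\lambda$. Hence $\widehat M=M_0$, and Theorem 2 gives the bound. ∎

### 5.3 Appendix C: Proof of Theorem 3

For $0<\delta<1$, the unit sphere of an $m$-dimensional space has a $\delta$-net with at most $(3/\delta)^m$ points (Vershynin, 2018, Corollary 4.2.13). Every $x$ in the space satisfies $\langle u,x\rangle\ge(1-\delta)\|x\|$ for some net point $u$.

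**Part (i).** Fix $\delta\in(0,1/2)$ and $L_0>1$. Let $\epsilon_{(k)}$ be the $k$th largest absolute error. Define $b_-$ and $b_+$ by $G(b_-)=L_0k/n$ and $G(b_+)=k/(L_0n)$. The inequalities of Markov and Chebyshev give

$$P(b_-<\epsilon_{(k)}\le b_+)\ge1-\frac1{L_0}-\frac{L_0}{(L_0-1)^2}.$$

By Lemma 1(c), $b_+\le2L_0b_-$ for large $n$. So there is a grid of levels $b=(1+\delta)^jb_-$, $0\le j\le N$, with $N$ fixed, such that on this event some level satisfies

$$(1+\delta)\epsilon_{(k)}\le b\le(1+\delta)^2\epsilon_{(k)}. \tag{15}$$

Every level has $nG(b)\le L_0k$, $I(b)\to\infty$ and $\log p\le(1+o(1))kI(b)$.

For each level, define $z$ with $b'=Lb$. By (9) and Lemma 1(b), $E\|\boldsymbol\epsilon-\mathbf z\|^2\le CL^{2-r}L_0kb^2$. Fix $L$ so large that, with probability at least $1-1/L_0$,

$$\|\boldsymbol\epsilon-\mathbf z\|^2\le\delta^2kb^2\quad\text{at every level}. \tag{16}$$

Put $\phi(\theta)=\sum_l\min(2\theta_lz_l-\theta_l^2,\,b^2)$ and $\beta=1-\delta/4$. Lemma 2(c,d) gives $Ee^{\beta s\phi(\theta)}\le1$ for every $\theta$. Hence

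$$P\{\phi(\theta)\ge(1+\delta)kb^2m\}\le e^{-(1+\delta/2)kI(b)m}.$$

For each $S$ of size $m$ with $V_S\ne\{0\}$, apply this to the vectors $\theta=yu$. Here $u$ runs over a $\delta$-net of the unit sphere of $V_S$, and $y^2=(1+\delta)^ikb^2m$ with $1\le i\le N'$. The integer $N'$ is fixed so that $(1+\delta)^{N'-1}\ge4L^2$. The total probability over all levels, sets and vectors is at most

$$(N+1)N'\sum_{m\ge1}\left\{(3p/\delta)e^{-(1+\delta/2)kI(b_-)}\right\}^m\to0 .$$

We may therefore assume $\phi(\theta)<(1+\delta)kb^2m$ for all these vectors.

Now take a level satisfying (15), and put $B=kb^2+\sum_l(z_l^2-b^2)_+$. By (9), only the $k$ largest errors can have $|z_l|>b$. Thus $B$ is the sum of $\max(z_l^2,b^2)$ over these $k$ indices, and

$$kb^2\le B\le\min\{4L^2kb^2,\ (1+\delta)^4T_k\}.$$

Given $S$, choose $y$ as above with $(1+\delta)Bm\le y^2\le(1+\delta)^2Bm$. Suppose that $\|\Pi_S\mathbf z\|\ge y/(1-\delta)$. Then some net point has $\langle u,\mathbf z\rangle\ge y$, and $\theta=yu$ satisfies $\sum_l(2\theta_lz_l-\theta_l^2)\ge y^2$. Since $2\theta_lz_l-\theta_l^2\le z_l^2$,

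$$\phi(\theta)\ge y^2-(B-kb^2)\ge(1+\delta)kb^2m,$$

a contradiction. Together with (16), this yields

$$\sqrt\Lambda\le\Big(\frac{1+\delta}{1-\delta}+\delta\Big)\sqrt B\le\Big(\frac{1+\delta}{1-\delta}+\delta\Big)(1+\delta)^2\sqrt{T_k}.$$

The exceptional probability is at most $2/L_0+L_0/(L_0-1)^2+o(1)$, uniformly in the design. Since $L_0$ and $\delta$ are arbitrary, (i) follows.

**Part (ii).** Let the true predictors be the first $|M_0|$ coordinate vectors. Put $\delta_n=3en/(kp^{1/k})\to0$. For each set of $k$ remaining coordinates, take a $\delta_n$-net of the unit vectors supported on it. Use all these vectors as redundant predictors. Their number is at most $(en/k)^k(3/\delta_n)^k=p$, and we repeat columns if necessary to reach $p$.

With probability at least $1-|M_0|k/n$, the sum $T_k$ is attained on the remaining coordinates. A single predictor then gives $\Lambda\ge(1-\delta_n)^2T_k$. ∎

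**Proof of Corollary 2.3.** Write $b=b_n$ and $\kappa=nG(b)$. Then $\kappa/n\to0$ and $\kappa\log(n/\kappa)=\log p$, which forces $\kappa\to\infty$. Let $k=\lfloor\kappa\{1-I(b)^{-1/2}\}\rfloor$. We have $k\sim\kappa$, $k\log(n/k)\sim\log p$ and

$$\log(kp^{1/k}/n)=(\kappa/k-1)I(b)+\log(k/\kappa)\to\infty .$$

Both parts of Theorem 3 apply, so it remains to show that $T_k/\lambda^*\to1$ in probability.

Let $N_b$ be the number of errors with $|\epsilon_l|>b$. Then $N_b/k\to1$ in probability. Since $T_j$ is nondecreasing and $T_j/j$ is nonincreasing in $j$, also $T_k/T_{N_b}\to1$.

The sum $T_{N_b}=\sum_l\epsilon_l^21\{|\epsilon_l|>b\}$ has mean $\lambda^*\ge\kappa b^2$. For fixed $L\ge2$, its terms with $|\epsilon_l|>Lb$ have total mean at most

$$4nE(|\epsilon|-Lb/2)_+^2\le CL^{2-r}\kappa b^2,$$

with $C$ independent of $L$. Its other terms have total variance at most $L^4b^4\kappa=o(\lambda^{*2})$. Letting $n\to\infty$ and then $L\to\infty$ gives $T_{N_b}/\lambda^*\to1$ in probability. ∎
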